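\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Lasso}{Lasso}
\DeclareMathOperator{\PosLasso}{PosLasso}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Diagonal Linear Networks Solve the Lasso\\ up to a Universal Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a small initialization, the averaged training trajectory of a diagonal linear network follows the lasso regularization path if this path satisfies a monotonicity condition. Without the condition, the known error bound involves an unspecified constant that depends on the data. We prove that, for every least-squares problem and at every training time, the averaged trajectory minimizes the lasso objective up to the factor $1.1776\ldots$ in the limit of small initialization. This follows from an explicit non-asymptotic inequality, whose constants are optimal for every level of weight decay. For weight-tied networks they remain optimal in the limit. We also improve the dependence of the error on the deviation from monotonicity, from a square root to the optimal first power, and we show that monotonicity is necessary for an exact connection.
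\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph*{Context.}
Early stopping is often described as a substitute for an explicit penalty. Diagonal linear networks (DLNs) are simple enough that one can ask how good the substitute is. Given $X\in\R^{n\times d}$ and $y\in\R^n$, let
\[
\ell(x)=\frac12\|Xx-y\|^2\,,\qquad x\in\R^d\,.
\]
Up to an additive constant, every convex quadratic function that is bounded from below has this form. A DLN writes the regressor as a component-wise product $x=u\circ v$. With weight decay $\lambda\geq0$, its training dynamics are
\begin{equation}\label{eq:flow-uv}
\frac{\diff u}{\diff t}=-v\circ\nabla\ell(u\circ v)-\lambda u\,,\qquad
\frac{\diff v}{\diff t}=-u\circ\nabla\ell(u\circ v)-\lambda v\,.
\end{equation}
For $\lambda=0$ and a vanishing initialization, these dynamics select a minimizer of $\ell$ of least $1$-norm \cite{woodworth}. Berthier \cite{berthier} related the whole trajectory to the objective
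\[
\Lasso(x,\mu)=\ell(x)+\Big(\lambda+\frac1\mu\Big)\|x\|_1\,,\qquad
\Lasso_*(\mu)=\min_{x\in\R^d}\Lasso(x,\mu)\,.
\]
Let $x(0)$ have size $\eps$, and let $\ox^\eps(s)$ be the average of $x$ up to time $t=\frac s2\log\frac1\eps$. Let $x(\mu)$ be a path of lasso minimizers and $z(\mu)=\mu x(\mu)$. If $z$ is coordinate-wise monotone, then $\Lasso(\ox^\eps(s),s)\to\Lasso_*(s)$ as $\eps\to0$ \cite[Thm.~2.1]{berthier}. If $z$ is only locally absolutely continuous, then \cite[Thm.~2.2]{berthier}
\begin{equation}\label{eq:old}
\limsup_{\eps\to0}\Lasso(\ox^\eps(s),s)-\Lasso_*(s)
\leq C(1+\lambda s)\Big[\frac{z^\downarrow(s)^{1/2}}{s}+\frac{z^\downarrow(s)}{s^2}\Big]\,,
\end{equation}
where $z^\downarrow(s)=\sum_i\int_0^s(1+\mu)\big(\frac{\diff|z_i|}{\diff\mu}\big)_-\diff\mu$. The constant $C$ depends on the dimension, the data, the weight decay and the initialization. Thus Eq.~\eqref{eq:old} leaves open whether DLNs can be arbitrarily poor lasso solvers on unfavorable data.

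\paragraph*{Contributions.}
We show that they cannot. For all $X$, $y$, $\lambda$ and $s$,
\[
\limsup_{\eps\to0}\Lasso(\ox^\eps(s),s)\leq\min\big\{R_*\Lasso_*(s),\ \Lasso_*(s/2)\big\}\,,
\]
where $R_*=1.1776\ldots$ is the unique solution in $(1,2)$ of
\begin{equation}\label{eq:R}
R\Big(1+2\log\frac{R}{2(R-1)}\Big)=4\,.
\end{equation}
Both bounds come from one family of inequalities, valid for every $\eps\in(0,1)$, with a remainder that does not involve the design matrix. We determine the best constant in each member of the family, for each $\lambda\geq0$.

For the weight-tied network $x=u\circ u$, these constants are also optimal in the limit $\eps\to0$. For $x=u\circ v$ with a fixed initialization direction, we show that the best limiting factor lies between $49/44=1.1136\ldots$ and $R_*$; we do not determine it.

We then return to the role of monotonicity. We prove an explicit bound, which implies that the right-hand side of Eq.~\eqref{eq:old} can be replaced by $C(X,y)\min\{1,z^\downarrow(s)\}/s$. The first power of $z^\downarrow$ is optimal. Finally, we prove the converse of \cite[Thm.~2.1]{berthier}.

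\paragraph*{Outline.}
Sec.~\ref{sec:uv} states and discusses the results for $x=u\circ v$, and Sec.~\ref{sec:uu} those for $x=u\circ u$. The latter are proved in Sec.~\ref{sec:proofs-uu}. Sec.~\ref{sec:proofs-uv} transfers them to $x=u\circ v$ and treats the remaining statements.

\paragraph*{Notations.}
We write $\|.\|$ for the Euclidean norm, $X_i$ for the $i$-th column of $X$, $e_i$ for the $i$-th basis vector and $\one$ for the vector of ones. Inequalities, squares, exponentials and the parts $x_\pm=\max(\pm x,0)$ of vectors are taken coordinate by coordinate. The relative entropy of $\xi\geq0$ with respect to $x>0$ is
\[
D(\xi,x)=\sum_i\Big(\xi_i\log\frac{\xi_i}{x_i}-\xi_i+x_i\Big)\geq0\,,\qquad 0\log0=0\,.
\]
Throughout, $\eps\in(0,1)$ and $\Lambda=\log\frac1\eps$.

\section{The \texorpdfstring{$u\circ v$}{uv} case --- results}\label{sec:uv}

\paragraph*{Setting.}
We use the setting of \cite{berthier}. Let $\beta,\gamma\in\R^d$ satisfy $\beta_i\neq\pm\gamma_i$ for all $i$. Start Eq.~\eqref{eq:flow-uv} from $(u,v)=\sqrt\eps\,(\beta,\gamma)$. Let $x^\eps(s)$ be the value of $u\circ v$ at time $t=\Lambda s/2$, and let $\ox^\eps(s)=\frac1s\int_0^sx^\eps(\sigma)\diff\sigma$. The vectors $\beta,\gamma$ enter our bounds only through
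\[
H(\xi)=D\Big(\xi_+,\tfrac14(\beta+\gamma)^2\Big)+D\Big(\xi_-,\tfrac14(\beta-\gamma)^2\Big)\,,\qquad\xi\in\R^d\,.
\]

\subsection{A universal connection to the lasso}

We first define the constants. For $\theta\in(0,1]$ and $\kappa\geq0$, let $\tau\in[0,\frac12)$ solve $2\tau+\kappa\tau^2=1-\theta$, and set
\begin{equation}\label{eq:A}
\begin{gathered}
\delta=\frac{\theta}{1+\kappa}\,,\qquad
I=\int_0^\tau\frac{\diff\sigma}{(1+\kappa\sigma)(\delta+\sigma)}\,,\\
A(\theta,\kappa)=(1-\tau)^2+\frac{2(1+\kappa)(\delta+\tau)^2I}{1+\kappa(\delta+\tau)I}\,.
\end{gathered}
\end{equation}
Note that $A(1,\kappa)=1$. The case without weight decay corresponds to
\[
A(\theta,0)=\frac{(1+\theta)^2}{4}\Big(1+2\log\frac{1+\theta}{2\theta}\Big)\,.
\]
Lemma~\ref{lem:A} shows that $A(\theta,\kappa)\leq A(\theta,0)$, so this simpler expression can always be used as an upper bound.

\begin{theorem}\label{thm:main-uv}
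For all $\eps\in(0,1)$, $s>0$, $\theta\in(0,1]$ and $\xi\in\R^d$,
\begin{equation}\label{eq:main}
\Lasso(\ox^\eps(s),s)\leq A(\theta,\lambda s)\,\ell(\xi)
+\Big(\lambda+\frac{1+\theta}{s}\Big)\Big(\|\xi\|_1+\frac{H(\xi)}{\Lambda}\Big)\,.
\end{equation}
\end{theorem}

The parameter $\theta$ trades the factor on the loss against the factor on the penalty. Eq.~\eqref{eq:R} says that $A(\theta,0)=1+\theta$ for $\theta=R_*-1$. Taking this value, and then $\theta=1$, gives the following.

\begin{corollary}\label{cor:main}
For all $\eps\in(0,1)$, $s>0$ and $\xi\in\R^d$,
\begin{equation}\label{eq:cor1}
\Lasso(\ox^\eps(s),s)\leq R_*\Big[\Lasso(\xi,s)+\Big(\lambda+\frac1s\Big)\frac{H(\xi)}{\Lambda}\Big]\,.
\end{equation}
Moreover, for all $s>0$,
\begin{equation}\label{eq:cor2}
\limsup_{\eps\to0}\Lasso(\ox^\eps(s),s)\leq\min\big\{R_*\Lasso_*(s),\ \Lasso_*(s/2)\big\}\,.
\end{equation}
\end{corollary}

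Relative gaps below $4\%$ were observed in \cite{berthier} on random instances in dimension $4$. By Cor.~\ref{cor:main}, the limiting relative gap is below $17.8\%$ on every instance, in every dimension.

The remainder depends mildly on the dimension. For $\beta=\sqrt{2/d}\,\one$, $\gamma=0$ and $\xi\neq0$, we have $H(\xi)\leq1+\|\xi\|_1\log(2d\|\xi\|_\infty)$. Further, if $X\xi=y$, we can let $\theta\to0$ in Eq.~\eqref{eq:main}. This gives $\|\ox^\eps(s)\|_1\leq\|\xi\|_1+H(\xi)/\Lambda$, a version of the bias towards small $1$-norm that holds at all times.

\subsection{Lower bounds}

Two samples are enough to show that the constants above cannot be lowered.

\begin{theorem}\label{thm:sharp-uv}
\begin{enumerate}
\item[(1)] Let $\lambda\geq0$, $s>0$ and $\theta\in(0,1]$. If $A(\theta,\lambda s)$ is replaced by a smaller number, then Eq.~\eqref{eq:main} fails for some $d,X,y,\beta,\gamma,\eps,\xi$ with $n=2$. In particular, $R_*$ is the best constant in Eq.~\eqref{eq:cor1}.
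\item[(2)] Let $\lambda=0$, $s>0$ and $R<49/44$. There exist $X\in\R^{2\times2}$ and $y\in\R^2$ such that, for all admissible $\beta,\gamma$,
\[
\liminf_{\eps\to0}\Lasso(\ox^\eps(s),s)>R\Lasso_*(s)\,.
\]
\end{enumerate}
\end{theorem}

In part (1), the two layers are initialized almost equally, with a precision that depends on $\eps$. In part (2), $\beta$ and $\gamma$ are fixed before $\eps\to0$.

\subsection{The role of monotonicity}

When the lasso path is nearly monotone, the gap is smaller than in the worst case. It is controlled by the change in the predictions that is due to shrinking coordinates.

\begin{theorem}\label{thm:linear-uv}
Let $x(\mu)$, $\mu>0$, be a locally absolutely continuous path of minimizers of $\Lasso(.,\mu)$. Set $z(\mu)=\mu x(\mu)$ and
\[
N(s)=\int_0^s\Big\|\sum_{i\,:\,z_i(\mu)z_i'(\mu)<0}z_i'(\mu)X_i\Big\|\diff\mu\,.
\]
Then, for all $s>0$,
\begin{equation}\label{eq:linear}
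\limsup_{\eps\to0}\Lasso(\ox^\eps(s),s)-\Lasso_*(s)
\leq\frac{N(s)}{s}\sqrt{2\Lasso_*(s)}+(1+\lambda s)\frac{N(s)^2}{2s^2}\,.
\end{equation}
The left-hand side is also at most $C\min\{1,z^\downarrow(s)\}/s$, where $C$ depends only on $X$ and $y$.
\end{theorem}

Since $\min\{1,z^\downarrow\}\leq(z^\downarrow)^{1/2}$, this implies Eq.~\eqref{eq:old}. No power larger than $1$ is possible with a constant that is locally bounded in the data. Indeed, Sec.~\ref{sec:proof-linear-uv} gives bounded instances, indexed by $\eta\to0$, on which $N(3)$ and $z^\downarrow(3)$ are $O(\eta)$ and the gap is at least $\eta/36$.

The next result characterizes the problems on which the gap vanishes. The implication (a)$\Rightarrow$(b) is \cite[Thm.~2.1]{berthier}; we prove the converse.

\begin{theorem}\label{thm:converse}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are minimizers $x(\mu)$ of $\Lasso(.,\mu)$, $\mu>0$, such that $\mu\mapsto\mu x(\mu)$ is coordinate-wise monotone.
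\item[(b)] For all $s>0$, $\Lasso(\ox^\eps(s),s)\to\Lasso_*(s)$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

\subsection{Related work and final remarks}

\paragraph*{Additional related work.}
The closest work is \cite{berthier}, which extends \cite{berthier2023}. We take from it the setting, the rescaled dual variable and the reduction of $u\circ v$ to $u\circ u$. Our Lemma~\ref{lem:stab} uses its Lyapunov function, integrated as in the classical perturbation estimate for monotone flows \cite{brezis}.

The limiting dynamics of DLNs were identified by Pesme and Flammarion \cite{pesme} under a general position assumption, and by Berthier and Pillaud-Vivien \cite{bpv} without it; see \cite{zhao} for deeper networks. They form an inverse scale space flow \cite{burger}, whose time average was compared with the lasso by Osher et al.~\cite{osher}. The fact that the integrated residual follows a subgradient flow \cite[Prop.~3.4]{bpv} is the intuition behind our worst-case instances. Our proofs do not rely on these convergence results.

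Comparing a mirror flow with a fixed point through a Bregman divergence is standard; see \cite{vaskevicius} for its use in early stopping. In this way, Paik et al.~\cite{paik} enclose a penalized objective along the trajectory between two optimal values. Their two penalty levels have ratio $4$ for gradient descent and ridge regression. For exponentiated gradient on the simplex, the ratio grows with the dimension. They cover last iterates and smooth convex losses, which we do not. In our setting, Eq.~\eqref{eq:cor2} is an enclosure of this type for the lasso, with ratio $2$ in every dimension.

Finally, the idea of weighting valid inequalities and reading a worst case from the equality conditions comes from performance estimation \cite{drori,moucer}.

\paragraph*{Final remarks.}
Our results concern the training objective, and make no claim about statistical risk or support recovery. The main question left open is the best factor in Eq.~\eqref{eq:cor2} for fixed $\beta,\gamma$. The extremal instances of the weight-tied case do not settle it, because an untied network can also activate negative coordinates on them.

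\section{The \texorpdfstring{$u\circ u$}{uu} case --- results}\label{sec:uu}

\paragraph*{Setting.}
Let $u$ follow the gradient flow of $\ell(u^2)+\lambda\|u\|^2$ from $\sqrt\eps\,\alpha$, where $\alpha\in\R^d$ has no zero coordinate. Here $x^\eps(s)$ is the value of $u^2$ at time $t=\Lambda s/4$, so that
\begin{equation}\label{eq:flow-uu}
\frac{\diff x^\eps}{\diff s}=-\Lambda\,x^\eps\circ\big(\nabla\ell(x^\eps)+\lambda\one\big)\,,\qquad x^\eps(0)=\eps\alpha^2\,.
\end{equation}
We define $\ox^\eps$ as before, and set
\[
H(\xi)=D(\xi,\alpha^2)\,,\qquad \PosLasso_*(\mu)=\min_{x\geq0}\Lasso(x,\mu)\,.
\]

\subsection{The optimal universal connection to the positive lasso}

\begin{theorem}\label{thm:main-uu}
Eq.~\eqref{eq:main} holds for all $\eps\in(0,1)$, $s>0$, $\theta\in(0,1]$ and $\xi\geq0$. Consequently, Eq.~\eqref{eq:cor2} holds with $\PosLasso_*$ in place of $\Lasso_*$.
\end{theorem}

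\begin{theorem}\label{thm:sharp-uu}
Let $\lambda\geq0$, $s>0$, $\theta\in(0,1]$ and $A'<A(\theta,\lambda s)$. There exist $d$, $X\in\R^{2\times d}$, $y\in\R^2$ and $\xi\geq0$ such that, for all admissible $\alpha$,
\[
\liminf_{\eps\to0}\Lasso(\ox^\eps(s),s)>A'\ell(\xi)+\Big(\lambda+\frac{1+\theta}{s}\Big)\|\xi\|_1\,.
\]
\end{theorem}

Take $\lambda=0$. The choice $\theta=R_*-1$ shows that $R_*$ is exactly the worst limiting ratio between $\Lasso(\ox^\eps(s),s)$ and $\PosLasso_*(s)$. The choice $\theta<1$, $A'=1$ shows that $\PosLasso_*(s/2)$ cannot be replaced by $\PosLasso_*(s/c)$ with $c<2$.

\subsection{Nearly monotone paths}

\begin{theorem}\label{thm:linear-uu}
Let $x(\mu)$, $\mu>0$, be a locally absolutely continuous path of minimizers of the positive lasso. Set $z(\mu)=\mu x(\mu)$ and $N(s)=\int_0^s\|X(z'(\mu))_-\|\diff\mu$. Then Eq.~\eqref{eq:linear} holds with $\PosLasso_*$ in place of $\Lasso_*$.
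\end{theorem}

\section{The \texorpdfstring{$u\circ u$}{uu} case --- proofs}\label{sec:proofs-uu}

After a sketch in Sec.~\ref{sec:sketch}, Secs.~\ref{sec:identities}--\ref{sec:proof-main} prove Thm.~\ref{thm:main-uu}. Sec.~\ref{sec:stab} gives a stability estimate, used in Sec.~\ref{sec:proof-sharp} for Thm.~\ref{thm:sharp-uu} and in Sec.~\ref{sec:proof-linear} for Thm.~\ref{thm:linear-uu}.

\paragraph*{Additional notations for the proofs.}
The running rescaled time is $\sigma$, and a dot is a derivative in $\sigma$. We set $a(\sigma)=1+\lambda\sigma$ and
\[
z^\eps(\sigma)=\int_0^\sigma x^\eps\,,\qquad
q^\eps=\sigma y-Xz^\eps\,,\qquad
p^\eps=\frac{q^\eps}{a}\,,\qquad
w^\eps=a\one-X^\top q^\eps\,.
\]
Thus $\dot q^\eps=y-Xx^\eps$ is the residual. Integrating Eq.~\eqref{eq:flow-uu} gives
\begin{equation}\label{eq:xw}
x^\eps=\alpha^2\circ\exp(-\Lambda w^\eps)\,.
\end{equation}

\subsection{Sketch of proof of Thm.~\ref{thm:main-uu}}\label{sec:sketch}

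Take $\lambda=0$ and $s=1$, neglect the terms of order $1/\Lambda$, and write $\rho=y-X\xi$. The rescaled divergence $\Psi=D(\xi,x^\eps)/\Lambda$ starts from $\|\xi\|_1$, and we will see that
\[
\Lasso(\ox^\eps(1),1)\approx\|\xi\|_1+\int_0^1\big[(1-\sigma)\langle\rho,\dot q^\eps\rangle-\Psi\big]\,,
\qquad\dot\Psi=\langle\rho,\dot q^\eps\rangle-\|\dot q^\eps\|^2\,.
\]
As $\Psi\geq0$, we have $-\Psi\leq-\dot\chi\Psi$ for any weight $\chi\geq0$ with $\dot\chi\leq1$, $\chi(0)=\theta$ and $\chi(1)=0$. We integrate by parts and maximize over $\dot q^\eps$ at each time. This gives the bound
\[
(1+\theta)\|\xi\|_1+\|\rho\|^2\int_0^1\frac{(1-\sigma+\chi)^2}{4\chi}\,.
\]
The best weight is $\chi=\min(\theta+\sigma,1-\sigma)$, and it yields $A(\theta,0)$. The maximizing residual is a nonincreasing multiple of $\rho$, and we will build data on which a DLN nearly has this residual. With weight decay, the maximization couples different times and leads to a Riccati equation.

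\subsection{Two identities along the flow}\label{sec:identities}

The function $\sigma\mapsto s\,x^\eps(s\sigma)$ solves Eq.~\eqref{eq:flow-uu} with $(y,\lambda,\alpha)$ replaced by $(sy,\lambda s,\sqrt s\,\alpha)$. If we also replace $\xi$ by $s\xi$ and the final time $s$ by $1$, every term of Eq.~\eqref{eq:main} is multiplied by $s^2$. Therefore, \emph{for Thms.~\ref{thm:main-uu} and \ref{thm:sharp-uu}, we assume $s=1$ and write $\lambda=\kappa$.}

Fix $\eps$ and $\xi\geq0$, and drop the superscript $\eps$. Define
\[
\rho=y-X\xi\,,\qquad m=\rho-\kappa p\,,\qquad
\Psi=\frac{D(\xi,x)}{\Lambda a}\,,\qquad E=\frac{H(\xi)-H(x)}{\Lambda}\,.
\]

\begin{lem}\label{lem:identities}
We have
\begin{align}
\frac{\Lasso(\ox(1),1)}{1+\kappa}&=\|\xi\|_1+\int_0^1\Big[(1-\sigma)\langle m,\dot p\rangle-\Psi+\frac Ea\Big]\diff\sigma\,,\label{eq:id1}\\
\dot\Psi&=\langle m,\dot p\rangle-a\|\dot p\|^2-\frac{\kappa E}{a^2}\,.\label{eq:id2}
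\end{align}
\end{lem}

\begin{proof}
The function $D$ is the Bregman divergence of $H$, and $\nabla H(x)=-\Lambda w$ by Eq.~\eqref{eq:xw}. Using $w=a(\one-X^\top p)$ and $X(\xi-x)=\dot q-\rho$, we obtain
\begin{equation}\label{eq:bregman}
\Psi-\frac Ea=\frac1a\langle\xi-x,w\rangle=\|\xi\|_1-\|x\|_1-\langle\dot q-\rho,p\rangle\,.
\end{equation}
Since $\dot q=a\dot p+\kappa p$, it follows that
\begin{align*}
\frac{\diff}{\diff\sigma}\Big(\frac a2\|p\|^2+\|z\|_1\Big)
&=\langle\dot q,p\rangle-\frac\kappa2\|p\|^2+\|x\|_1\\
&=\|\xi\|_1+\Big(\langle\rho,p\rangle-\frac\kappa2\|p\|^2\Big)-\Psi+\frac Ea\,.
\end{align*}
The function differentiated on the left vanishes at $0$ and equals $\Lasso(\ox(1),1)/(1+\kappa)$ at $1$. The last parenthesis vanishes at $0$ and has derivative $\langle m,\dot p\rangle$. Integrating gives Eq.~\eqref{eq:id1}.

Next, $\dot x=-\Lambda x\circ\dot w$ gives $\frac{\diff}{\diff\sigma}(a\Psi)=\langle\xi-x,\dot w\rangle$. Here $\dot w=\frac\kappa aw-aX^\top\dot p$ and $X(\xi-x)=a\dot p-m$. By Eq.~\eqref{eq:bregman},
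\[
\kappa\Psi+a\dot\Psi=\kappa\Big(\Psi-\frac Ea\Big)-a\langle a\dot p-m,\dot p\rangle\,,
\]
which is Eq.~\eqref{eq:id2}.
\end{proof}

\subsection{A quadratic variational problem}\label{sec:riccati}

Let $\tau$ and $\delta$ be as in Eq.~\eqref{eq:A}. Define
\[
\chi_0(\sigma)=\frac{a(\sigma)(1-\sigma)}{1+\kappa}\,,\qquad
\chi(\sigma)=\begin{cases}\delta+\sigma&\text{on }[0,\tau]\,,\\ \chi_0(\sigma)&\text{on }[\tau,1]\,.\end{cases}
\]
The weight $\chi$ is continuous at $\tau$, because
\begin{equation}\label{eq:chi-diff}
(1+\kappa)\big(\chi_0(\sigma)-\delta-\sigma\big)=1-\theta-2\sigma-\kappa\sigma^2\,.
\end{equation}
Using $\kappa\delta\leq1$ and $\dot\chi_0=(\kappa-1-2\kappa\sigma)/(1+\kappa)$, we also have
\begin{equation}\label{eq:chi}
\chi(0)=\delta\,,\qquad\chi(1)=0\,,\qquad\dot\chi\leq1\,,\qquad\chi\geq0\,,\qquad\kappa\chi\leq a\,.
\end{equation}
With $I(\sigma)=\int_\sigma^\tau\frac1{a\chi}$, define
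\[
V(\sigma)=\begin{cases}
\dfrac{(1-\tau)^2}{2(1+\kappa)}+\dfrac{\chi(\tau)^2I(\sigma)}{1+\kappa\chi(\tau)I(\sigma)}&\text{on }[0,\tau]\,,\\[3mm]
\dfrac{(1-\sigma)^2}{2(1+\kappa)}&\text{on }[\tau,1]\,,
\end{cases}
\]
and $W=1-\sigma+\chi-2\kappa V$. On $[\tau,1]$ we have $W=2\chi$; we set $W/(2\chi)=1$ at $\sigma=1$ as well. On $[0,\tau]$ the function $1-\sigma+\chi$ is constant, so
\[
W(\sigma)=W(\tau)-2\kappa\big(V(\sigma)-V(\tau)\big)=\frac{2\chi(\tau)}{1+\kappa\chi(\tau)I(\sigma)}>0\,.
\]
Differentiating $V$ on each interval, we find
\begin{equation}\label{eq:riccati}
\dot V=-\frac{W^2}{4a\chi}\,,\qquad V(1)=0\,,\qquad 2(1+\kappa)V(0)=A(\theta,\kappa)\,.
\end{equation}

\begin{lem}\label{lem:square}
Let $\rho\in\R^n$, let $p:[0,1]\to\R^n$ be Lipschitz with $p(0)=0$, and set $m=\rho-\kappa p$. Then
\[
Q(p):=\int_0^1\Big[(1-\sigma+\chi)\langle m,\dot p\rangle-a\chi\|\dot p\|^2\Big]\diff\sigma\leq V(0)\|\rho\|^2\,,
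\]
with equality if $a\dot p=\frac{W}{2\chi}m$.
\end{lem}

\begin{proof}
Add $\frac{\diff}{\diff\sigma}(V\|m\|^2)=\dot V\|m\|^2-2\kappa V\langle m,\dot p\rangle$ to the integrand. By Eq.~\eqref{eq:riccati}, the sum is $-a\chi\|\dot p-\frac{W}{2a\chi}m\|^2$, and the added term has integral $-V(0)\|\rho\|^2$.
\end{proof}

We next check that weight decay can only lower the constant.

\begin{lem}\label{lem:A}
We have $A(\theta,\kappa)\leq A(\theta,0)$. The function $A(.,0)$ decreases strictly from $+\infty$ to $1$ on $(0,1]$. In particular, Eq.~\eqref{eq:R} has a unique solution in $(1,2)$.
\end{lem}

\begin{proof}
On $[0,\tau]$, let $U=V-\frac{(1-\sigma)^2}{2(1+\kappa)}$. Then $U(\tau)=0$, $A(\theta,\kappa)-1=2(1+\kappa)U(0)$, and
\[
W=\chi+(\chi_0-2\kappa U)\,,\qquad-\dot U=\frac{W^2}{4a\chi}-\frac{\chi_0}{a}\,.
\]
The inequality $W^2\geq4\chi(\chi_0-2\kappa U)$ shows that $U/a^2$ is nonincreasing, so $U\geq0$. Hence $0<W\leq\chi+\chi_0$ and $-\dot U\leq(\chi_0-\chi)^2/(4a\chi)$. Put $\nu=\sigma+\kappa\sigma^2/2$. Then $(1+\kappa)\chi\geq\theta+\nu$ and $\dot\nu=a\geq1/a$. By Eq.~\eqref{eq:chi-diff},
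\[
A(\theta,\kappa)-1\leq\int_0^{(1-\theta)/2}\frac{(1-\theta-2\nu)^2}{2(\theta+\nu)}\diff\nu\,.
\]
For $\kappa=0$, this bound is an equality. The integral decreases strictly from $+\infty$ to $0$ as $\theta$ goes from $0$ to $1$, which proves all the claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main-uu}}\label{sec:proof-main}

Since $\Psi\geq0$, Eq.~\eqref{eq:chi} gives
\[
-\int_0^1\Psi\leq-\int_0^1\dot\chi\Psi=\delta\Psi(0)+\int_0^1\chi\dot\Psi\,.
\]
We insert this in Eq.~\eqref{eq:id1} and use Eq.~\eqref{eq:id2}:
\[
\frac{\Lasso(\ox(1),1)}{1+\kappa}\leq\|\xi\|_1+\delta\Psi(0)+Q(p)+\int_0^1\frac{a-\kappa\chi}{a^2}\,E\,\diff\sigma\,.
\]
We bound the last three terms.
\begin{itemize}
\item We have $\Lambda\Psi(0)=D(\xi,\eps\alpha^2)\leq\Lambda\|\xi\|_1+H(\xi)$.
\item By Lemma~\ref{lem:square} and Eq.~\eqref{eq:riccati}, $(1+\kappa)Q(p)\leq A(\theta,\kappa)\ell(\xi)$.
\item As $H\geq0$, we have $E\leq H(\xi)/\Lambda$. By Eq.~\eqref{eq:chi}, the factor of $E$ lies in $[0,1]$. Thus the integral is at most $H(\xi)/\Lambda$.
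\end{itemize}
Since $(1+\kappa)(1+\delta)=\kappa+1+\theta$, this proves Eq.~\eqref{eq:main}. The limiting bounds follow with $\theta=R_*-1$ and $\theta=1$, using Lemma~\ref{lem:A}. \qed

\subsection{Stability of the dynamics}\label{sec:stab}

The next lemma compares the DLN with an approximate solution of its limiting dynamics. Here $s>0$ and $\lambda\geq0$ are arbitrary.

\begin{lem}\label{lem:stab}
Let $\hat q:[0,s]\to\R^n$ be absolutely continuous and $\hat x:[0,s]\to\R^d$ be integrable. Set $\hat w=a\one-X^\top\hat q$. Assume that $\hat x\geq0$, $\hat w\geq0$ and $\langle\hat x,\hat w\rangle=0$ almost everywhere. Let $f=y-X\hat x-\dot{\hat q}$ and $N=\|\hat q(0)\|+\int_0^s\|f\|$. Then
\[
\limsup_{\eps\to0}\ \sup_{\sigma\leq s}\Big[\|q^\eps(\sigma)-\hat q(\sigma)\|^2+2\int_0^\sigma\langle x^\eps,\hat w\rangle\Big]\leq N^2\,.
\]
\end{lem}

\begin{proof}
Call the bracket $G(\sigma)$. Since $X^\top(q^\eps-\hat q)=\hat w-w^\eps$,
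\[
\tfrac12\dot G=\langle f,q^\eps-\hat q\rangle+\langle x^\eps,w^\eps\rangle-\langle\hat x,w^\eps\rangle\,.
\]
By Eq.~\eqref{eq:xw}, $\langle x^\eps,w^\eps\rangle=\frac1\Lambda\sum_ix_i^\eps\log(\alpha_i^2/x_i^\eps)\leq\|\alpha\|^2/\Lambda$. By Eq.~\eqref{eq:flow-uu},
\[
\frac{\diff}{\diff\sigma}\|x^\eps\|_1\leq\Lambda\langle Xx^\eps,y-Xx^\eps\rangle\leq\frac\Lambda4\|y\|^2\,.
\]
Thus $x^\eps=O(\Lambda)$ and $w_i^\eps\geq-O(\Lambda^{-1}\log\Lambda)$, uniformly on $[0,s]$. As $\hat x$ is nonnegative and integrable, there are numbers $\omega_\eps>0$ tending to $0$ such that
\[
G(\sigma)\leq F(\sigma):=\|\hat q(0)\|^2+\omega_\eps+2\int_0^\sigma\|f\|\sqrt G\,.
\]
Then $\frac{\diff}{\diff\sigma}\sqrt F\leq\|f\|$, so $\sqrt G\leq N+\sqrt{\omega_\eps}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp-uu}}\label{sec:proof-sharp}

Recall that $s=1$ and $\lambda=\kappa$. Consider a bounded function $g:[0,1]\to\R$, which is the residual that we want to produce, and a number $b_0>0$. Define
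\begin{gather*}
P(\sigma)=\frac1{a(\sigma)}\int_0^\sigma g\,,\qquad
\phi(\sigma)=b_0+\int_0^\sigma g\dot P\,,\qquad b=\phi-gP\,,\\
J=\frac12\Big(\int_0^1g\Big)^2+(1+\kappa)\int_0^1b\,.
\end{gather*}
Since $g=a\dot P+\kappa P$, the derivative of $\frac a2P^2$ is $gP-\frac\kappa2P^2$, and that of $\phi-\frac\kappa2P^2$ is $a\dot P^2$. Hence
\begin{equation}\label{eq:J}
\frac{J}{1+\kappa}=\int_0^1\Big(\phi-\frac\kappa2P^2\Big)=b_0+\int_0^1(1-\sigma)a\dot P^2\,.
\end{equation}

\begin{lem}\label{lem:realize}
Assume that $g$ takes values $g_1>\dots>g_d$ on consecutive intervals $S_1,\dots,S_d$ that partition $[0,1]$, and that $\dot P\geq0$. Then $b$ equals a constant $b_k\geq b_0$ on $S_k$. For $T\geq1$, consider the data
\[
y=(0,T)\,,\qquad X_k=\frac{1}{b_k}(-g_k,T)\,,\quad k=1,\dots,d\,.
\]
Then $\ell(b_ke_k)=g_k^2/2$, and
\[
\liminf_{\eps\to0}\Lasso(\ox^\eps(1),1)\geq J-\frac CT\,,\qquad C=C(g,b_0,\kappa)\,.
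\]
\end{lem}

\begin{proof}
Inside $S_k$, we have $\dot b=0$. For $\sigma_k\in S_k$ and $\sigma\in[0,1]$, the monotonicity of $g$ gives
\begin{equation}\label{eq:Delta}
\Delta_k(\sigma):=b_k+g_kP(\sigma)-\phi(\sigma)=\int_{\sigma_k}^\sigma(g_k-g)\dot P\geq0\,,
\end{equation}
with equality on $S_k$. Taking $\sigma=0$ gives $b_k\geq b_0$. Also $y-X(b_ke_k)=(g_k,0)$, which gives the value of $\ell$.

Set $\hat p=(P,\phi/T)$, $\hat q=a\hat p$, and $\hat x=b_ke_k$ on $S_k$. Then $\hat w_k=a\Delta_k/b_k$, so Lemma~\ref{lem:stab} applies. We have $\hat q(0)=(0,b_0/T)$ and $f=\big(0,-\frac1T\frac{\diff}{\diff\sigma}(a\phi)\big)$. Therefore
\begin{equation}\label{eq:close}
\limsup_{\eps\to0}\ \sup_{[0,1]}\|q^\eps-\hat q\|\leq N=O(1/T)\,.
\end{equation}
As $X^\top\hat p\leq\one$, we have $\|x^\eps\|_1\geq\langle Xx^\eps,\hat p\rangle=\langle y-\dot q^\eps,\hat p\rangle$. Thus
\[
\|\ox^\eps(1)\|_1\geq\int_0^1\langle y-\dot{\hat q},\hat p\rangle-\int_0^1\langle\dot q^\eps-\dot{\hat q},\hat p\rangle\,.
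\]
The first integral is $\int_0^1b+O(1/T^2)$. The function $\hat p$ is bounded and Lipschitz, uniformly in $T\geq1$. By an integration by parts and Eq.~\eqref{eq:close}, the second integral is $O(1/T)$ in the limit $\eps\to0$. Finally, $\ell(\ox^\eps(1))=\frac12\|q^\eps(1)\|^2$, and the first coordinate of $\hat q(1)$ is $\int_0^1g$. The lemma follows.
\end{proof}

We now choose $g$ from the equality case of Lemma~\ref{lem:square}, in dimension one and with $\rho=1$. Let $P$ solve the linear equation
\[
a\dot P=\frac{W}{2\chi}\,m\,,\qquad m=1-\kappa P\,,\qquad P(0)=0\,,
\]
and set $g=a\dot P+\kappa P=1+a\dot P-m$. Since $\dot m=-\frac{\kappa W}{2a\chi}m$, we have $m>0$. Thus $\dot P$ is continuous and positive on $[0,1]$. The function $g$ is continuous, and equals $1$ on $[\tau,1]$. On $[0,\tau]$, Eq.~\eqref{eq:riccati} gives $\dot W=\frac{\kappa W^2}{2a\chi}$, so $Wm$ is constant there. By Eq.~\eqref{eq:chi},
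\[
\dot g=\frac{Wm}{2\chi}\Big(\frac\kappa a-\frac1\chi\Big)\leq0\qquad\text{on }(0,\tau)\,.
\]
Hence $g$ is nonincreasing.

We have $b(1)=b_0+\int_0^1(g-1)\dot P$. Moreover, $g-1$ vanishes outside $[0,\tau]$, and $1-\sigma+\chi=1+\delta$ on $[0,\tau]$. Therefore
\[
\int_0^1(1-\sigma)a\dot P^2-Q(P)=\int_0^1(1-\sigma+\chi)(g-1)\dot P=(1+\delta)\big(b(1)-b_0\big)\,.
\]
By Lemma~\ref{lem:square}, $Q(P)=V(0)$. Eqs.~\eqref{eq:riccati} and \eqref{eq:J} now give
\begin{equation}\label{eq:extremal}
J-(\kappa+1+\theta)\,b(1)=\tfrac12A(\theta,\kappa)-\theta b_0\,.
\end{equation}

Choose $b_0$ so small that the right-hand side exceeds $A'/2$. Approximate $g$ uniformly by nonincreasing step functions with last value $1$. The associated $P$, $\dot P$ and $b$ converge uniformly, and $J$ converges. So one of these step functions has $\dot P>0$ and makes the left-hand side of Eq.~\eqref{eq:extremal} exceed $A'/2$. Apply Lemma~\ref{lem:realize} to it with $T$ large, and take $\xi=b_de_d$. Since $\ell(\xi)=\frac12$ and $\|\xi\|_1=b(1)$, the theorem follows. \qed

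\subsection{Proof of Theorem~\ref{thm:linear-uu}}\label{sec:proof-linear}

If $\lambda+1/\mu>\|X^\top y\|_\infty$, the only minimizer is $0$. Thus $z$, extended by $z(0)=0$, is absolutely continuous on $[0,s]$. In this subsection, letters without a superscript refer to the lasso path:
\[
q=\sigma y-Xz\,,\qquad p=q/a\,,\qquad w=a\one-X^\top q\,.
\]
The optimality conditions are $z\geq0$, $w\geq0$ and $w\circ z=0$.

Where $z_i=0$ and $\dot z_i$ exists, we have $\dot z_i=0$. Where $z_i>0$, the function $w_i/a=1-\langle X_i,p\rangle$ vanishes in a neighborhood. Hence, almost everywhere,
\begin{equation}\label{eq:orth}
w\circ\dot z=0\,,\qquad\langle\dot p,Xz\rangle=\langle\dot p,X\dot z\rangle=0\,.
\end{equation}
In particular, Lemma~\ref{lem:stab} applies with $\hat q=q$ and $\hat x=(\dot z)_+$. In this case $f=-X(\dot z)_-$ and $N=N(s)$.

We first bound the length of the curve $p$. We have $\dot p=y/a^2-X\dot z/a+\lambda Xz/a^2$, so Eq.~\eqref{eq:orth} gives $a^2\|\dot p\|^2=\langle y,\dot p\rangle$. By the Cauchy--Schwarz inequality,
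\[
\Big(\int_0^s\|\dot p\|\Big)^2\leq\Big(\int_0^s\frac1{a^2}\Big)\langle y,p(s)\rangle=\frac{s^2}{a(s)^2}\langle y,y-Xx(s)\rangle\,.
\]
By the optimality conditions, the last inner product equals $2\ell(x(s))+(\lambda+\frac1s)\|x(s)\|_1$. Thus
\begin{equation}\label{eq:length}
a(s)\int_0^s\|\dot p\|\leq s\sqrt{2\PosLasso_*(s)}\,.
\end{equation}

Expanding the objective around $x(s)$ gives
\[
s^2\big[\Lasso(\ox^\eps(s),s)-\PosLasso_*(s)\big]=\tfrac12\|q^\eps(s)-q(s)\|^2+\langle w(s),z^\eps(s)\rangle\,.
\]
By Eq.~\eqref{eq:orth}, the derivative of $\langle w/a,z^\eps\rangle$ is $\langle w,x^\eps\rangle/a+\langle\dot p,q^\eps-q\rangle$. As $a\geq1$, the right-hand side above is at most
\[
\frac{a(s)}2\Big[\|q^\eps(s)-q(s)\|^2+2\int_0^s\langle x^\eps,w\rangle\Big]+a(s)\sup_{[0,s]}\|q^\eps-q\|\int_0^s\|\dot p\|\,.
\]
Lemma~\ref{lem:stab} and Eq.~\eqref{eq:length} conclude the proof. \qed

\section{The \texorpdfstring{$u\circ v$}{uv} case --- proofs}\label{sec:proofs-uv}

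\subsection{Reduction to the weight-tied case}

We recall the reduction of \cite[Sec.~5.1]{berthier}. Set
\[
x^{\mathrm{pos}}=\tfrac14(u+v)^2\,,\qquad x^{\mathrm{neg}}=\tfrac14(u-v)^2\,,\qquad\text{so that}\quad x^\eps=x^{\mathrm{pos}}-x^{\mathrm{neg}}\,.
\]
Adding and subtracting the equations \eqref{eq:flow-uv}, with $t=\Lambda s/2$, shows that $\widetilde x^\eps=(x^{\mathrm{pos}},x^{\mathrm{neg}})$ solves Eq.~\eqref{eq:flow-uu} for
\[
\widetilde X=(X,-X)\in\R^{n\times2d}\,,\qquad\alpha=\tfrac12(\beta+\gamma,\beta-\gamma)\,.
\]
We call this the \emph{doubled problem}. Its integrated residual is $q^\eps=\sigma y-X\int_0^\sigma x^\eps$.

By the triangle inequality, the doubled objective at $(x',x'')\geq0$ is at least $\Lasso(x'-x'',\mu)$, with equality at pairs $(\xi_+,\xi_-)$. Hence the doubled positive lasso has minimum $\Lasso_*(\mu)$, attained at $(x(\mu)_+,x(\mu)_-)$ for any lasso minimizer $x(\mu)$.

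\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main-uv}}

Apply Thm.~\ref{thm:main-uu} to the doubled problem at the point $(\xi_+,\xi_-)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:sharp-uv}}

(1) Let $A'<A(\theta,\lambda s)$, and take $X$, $y$ and $\xi\geq0$ from Thm.~\ref{thm:sharp-uu}. For $\alpha=\one$ and some small $\eps$, the weight-tied network violates Eq.~\eqref{eq:main} with constant $A'$. Fix this $\eps$, and take $\beta=(1+\zeta)\one$ and $\gamma=(1-\zeta)\one$. At $\zeta=0$, we have $x^{\mathrm{neg}}=0$ and $x^\eps$ is the weight-tied trajectory. Both $\ox^\eps(s)$ and $H(\xi)=D(\xi,\one)+d\zeta^2$ are continuous in $\zeta$. Thus the violation persists for small $\zeta>0$. The claim on $R_*$ is the case $\lambda=0$, $\theta=R_*-1$.

(2) By scaling, take $s=1$. Use the data of Lemma~\ref{lem:realize} with $\kappa=0$, $g=2$ on $[0,\frac14)$, $g=1$ on $[\frac14,1]$, and $b_0>\frac38$. Eqs.~\eqref{eq:J} and \eqref{eq:Delta} give
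\[
b_1=b_0\,,\quad b_2=b_0+\tfrac12\,,\quad\max\Delta_1=\tfrac34\,,\quad\max\Delta_2=\tfrac12\,,\quad J=b_0+\tfrac{37}{32}\,.
\]
In the doubled problem, keep the same $\hat q$ and complete $\hat x$ by zeros. The two new coordinates of $\hat w$ are $2-\Delta_k/b_k$. They are bounded from below by a positive constant independent of $T$.

The proof of Lemma~\ref{lem:realize} therefore applies, and the doubled objective has lower limit at least $J-O(1/T)$. In addition, Lemma~\ref{lem:stab} gives $\limsup_{\eps\to0}\int_0^1\|x^{\mathrm{neg}}\|_1=O(1/T^2)$. The doubled objective exceeds $\Lasso(\ox^\eps(1),1)$ by at most twice this integral. Hence
\[
\liminf_{\eps\to0}\Lasso(\ox^\eps(1),1)\geq b_0+\tfrac{37}{32}-O(1/T)\,.
\]
On the other hand, $0<\Lasso_*(1)\leq\Lasso(b_2e_2,1)=b_0+1$. The ratio of the two bounds tends to $49/44$ as $T\to\infty$ and then $b_0\to\frac38$. \qed

\subsubsection{Proof of Theorem~\ref{thm:linear-uv}}\label{sec:proof-linear-uv}

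The path $\widetilde z=(z_+,z_-)$ is locally absolutely continuous. Almost everywhere, $\widetilde X(\dot{\widetilde z})_-=-\sum_{i:z_i\dot z_i<0}\dot z_iX_i$. Thus Thm.~\ref{thm:linear-uu} gives Eq.~\eqref{eq:linear}.

We turn to the last claim. We have $N(s)\leq\max_i\|X_i\|\,z^\downarrow(s)$ and $2\Lasso_*(s)\leq\|y\|^2$. Moreover, $N(s)=0$ unless $\lambda+1/s\leq\|X^\top y\|_\infty$. So, if $z^\downarrow(s)\leq1$, Eq.~\eqref{eq:linear} bounds the gap by $C(X,y)z^\downarrow(s)/s$. In all cases, Cor.~\ref{cor:main} bounds it by
\[
\Lasso_*(s/2)-\Lasso_*(s)\leq\frac{\|x(s)\|_1}{s}\leq\frac{\|x_\circ\|_1}{s}\,,
\]
where $x_\circ$ is any minimizer of $\ell$. \qed

\paragraph*{Optimality of the exponent.}
Take $\lambda=0$, $\eta\in(0,\frac12)$, $y=(0,1)$, $X_1=\frac1{1-\eta}(-2,1)$ and $X_2=(-1,1)$. For $z=((1-\eta)c_1,c_2)$ and $q=\sigma y-Xz$,
\[
\langle X_1,q\rangle=\frac{\sigma-5c_1-3c_2}{1-\eta}\,,\qquad\langle X_2,q\rangle=\sigma-3c_1-2c_2\,.
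\]
The optimality conditions show that the lasso path on $[0,3]$ interpolates linearly between the following values:
\[
\begin{array}{c|ccccc}
\sigma&0&1-\eta&1+\frac32\eta&1+2\eta&3\\[1mm]\hline
(c_1,c_2)&(0,0)&(0,0)&(\frac\eta2,0)&(0,\eta)&(0,1)\\[1mm]
X^\top q&(0,0)&(1,1-\eta)&(1,1)&(1,1)&(0,1)
\end{array}
\]
Thus $N(3)=\frac{\sqrt5}2\eta$ and $z^\downarrow(3)\leq\frac32\eta$.

Let $\hat z$ follow the same path up to time $1+\frac32\eta$, and then move linearly to $(c_1,c_2)=(\frac\eta2,1-\frac34\eta)$ at time $3$. With $\hat q=\sigma y-X\hat z$, we have $X^\top\hat q(3)=(-\frac{\eta}{4(1-\eta)},1)$. Lemma~\ref{lem:stab} applies to the doubled problem with $\hat x=(\dot{\hat z},0)$ and $N=0$. As $X$ is invertible, $\ox^\eps(3)\to\hat z(3)/3$. Expanding the objective around $x(3)$, the limiting gap is at least
\[
\frac19\,\hat z_1(3)\big(1-\langle X_1,q(3)\rangle\big)=\frac{\eta(1-\eta)}{18}\geq\frac\eta{36}\,.
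\]

\subsubsection{Proof of Theorem~\ref{thm:converse}}

Assume (b). The functions $s\mapsto\int_0^s\widetilde x^\eps$ are nondecreasing. By Thm.~\ref{thm:main-uu} with $\xi=0$, they are bounded at each $s$ as $\eps\to0$. By Helly's selection theorem, they converge pointwise, along a sequence $\eps\to0$, to a nondecreasing function $(z^{\mathrm{pos}},z^{\mathrm{neg}})$. Set $z=z^{\mathrm{pos}}-z^{\mathrm{neg}}$. By (b), $z(\mu)/\mu$ minimizes $\Lasso(.,\mu)$ for every $\mu>0$. It remains to show that each $z_i$ is monotone.

The training objective $\ell(x^\eps)+\lambda\|\widetilde x^\eps\|_1$ is nonincreasing along the gradient flow. Hence the residuals $\dot q^\eps$ are bounded, uniformly in time and in $\eps$. Along our sequence, $q^\eps$ thus converges locally uniformly to $q=\sigma y-Xz$, and $q$ is continuous.

Fix $i$ and let $c=\langle X_i,q\rangle/a$. By the optimality conditions of the lasso, $c=1$ wherever $z_i>0$. By Eq.~\eqref{eq:xw},
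\[
x_i^{\mathrm{neg}}=\alpha_{d+i}^2\exp\big(-\Lambda(a+\langle X_i,q^\eps\rangle)\big)\,.
\]
So, on any compact interval where $c\geq0$, $z_i^{\mathrm{neg}}$ is constant and $z_i$ is nondecreasing.

Suppose that $z_i(s_0)>0$, so that $c(s_0)=1$. If $c$ had a first zero $s_1>s_0$, we would get $z_i(s_1)\geq z_i(s_0)>0$ and then $c(s_1)=1$, a contradiction. Thus $z_i$ is nondecreasing on $[s_0,\infty)$. Symmetrically, if $z_i(s_0)<0$, then $z_i$ is nonincreasing on $[s_0,\infty)$. It follows that $z_i$ is monotone, which proves (a). \qed

\end{document}
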